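# How Many Buses Need Damper Winding Emulation in Systems with Line Dynamics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Line dynamics can destabilize tightly connected droop-controlled converters. The certificate of Saba and Groß shows how a derivative term that emulates damper windings restores stability, but it calls for this term at every bus whose connectivity exceeds its stability margin. We determine how far that requirement can be relaxed in their linearized model, for proportional-derivative droop with swing dynamics slower than the line frequency. The net growth rate of the swing modes is, to leading order, a sum of bus-level terms. We show that $m$ damped buses can cancel a net growth rate of at most $O(m\Omega)$, where $\Omega$ bounds the swing frequencies in per unit. This holds for every topology, placement, and choice of derivative gains, with heterogeneous devices and $R/X$ ratios up to one. For a fixed uniform $R/X$ ratio and a common filter time constant, the limit is $(\pi/2+o(1))m\Omega$ as $\Omega\to0$, and the constant is optimal. In this uniform setting, one damped bus can stabilize a linearly tapered feeder with on the order of $1/\Omega$ otherwise identical converters. The least fraction of damped buses over a class of strongly coupled networks is therefore $\Theta(\Omega)$. Untapered feeders need a fraction of order at least $\sqrt\Omega$.

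## I. Introduction

Grid-forming converters with virtual inertia oscillate against each other much as synchronous machines do. The lag of a resistive-inductive line feeds these oscillations, and on short lines it can outweigh the damping provided by droop. Groß [2] showed that proportional-derivative (PD) droop compensates this lag. Saba and Groß [1] identified the derivative term with a reduced-order damper winding and certified stability for heterogeneous buses. Their certificate assigns each bus a relative stability margin $M_n$, which must exceed its local connectivity $\gamma_n$. In a tightly connected plant, nearly every converter must then be modified. This paper asks how many actually have to be.

Three lines of earlier work bear on the question. The first develops decentralized stability certificates [1], [3], [4], most recently through general quadratic constraints and extended subsystems [5], [6]. These conditions are sufficient, so their failure does not show that more damping is needed. The second studies second-order networks with partial damping and static lines [7], [8]. If such lines are lossless, no mode grows, and a single damped bus that participates in every mode stabilizes a network of any size. The third shows that controlling a large network from few nodes can be exponentially costly [9]–[11]. These results bound the cost of general controllers, but they do not rule out stabilization.

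With line dynamics and PD droop, there is a threshold beyond which no tuning is stabilizing. We are not aware of an earlier bound of this kind on the number of damped buses. All results concern the linearized model of Sec. II, and the lower bounds use the timescale separation in Assumption 1. The contributions are:

1. We bound the net growth rate that $m$ damped buses can cancel, for heterogeneous devices and $R/X$ ratios (Theorem 1).
2. For a uniform $R/X$ ratio $\rho$ and a common time constant, we find the asymptotically optimal constant, which is $\pi/2$ (Theorems 2 and 3).
3. For $\Omega\le2\rho$, we construct a feeder in which one damped bus stabilizes about $(1+\rho^2)/(4\rho\Omega)$ converters (Theorem 4). For fixed $\rho$ and small $\Omega$, this is optimal up to a constant factor among strongly coupled uniform networks, and an untapered feeder cannot match it (Corollaries 1 and 2).

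Several ideas are classical. The lower bounds resemble Fano's limit on broadband matching [12]. They are also related to the inequalities of Gohberg and Krein between the two Hermitian components of a Volterra operator [13], where the same constant appears. We use the behavior of matrix phases under Schur complements [14], and the feeder proof is a discrete form of the multiplier method for boundary damping [15].

Section II sets up the model. Section III proves the limits, and Sec. IV gives the feeder construction. Section V evaluates it with the converter parameters of [1].

## II. Power System Model

### A. Bus and Line Dynamics

We use the power-to-frequency model of [1], with all frequencies and the Laplace variable expressed in units of the nominal frequency $\omega_0$. The network is a connected graph with $N\ge2$ buses and line set $\mathcal E$. Line $e$ has susceptance $b_e>0$ and $R/X$ ratio $\rho_e\in(0,1]$. Its power flow is $b_e/d_e(s)$ times the angle difference, where
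$$d_e(s)=(s+\rho_e)^2+1 .$$
Bus $n$ maps power imbalance to frequency through
$$g_n(s)=\frac{1+\xi_ns}{J_n(s+\beta_n)},\qquad J_n>0,\quad \beta_n\ge0,\quad\xi_n\ge0 .$$
PD droop corresponds to $J_n=\omega_0T_p/m_p$ and $\beta_n=1/(\omega_0T_p)$. The synchronous condenser of [1] corresponds to $J_n=2H\omega_0$ and $\beta_n=0$.

A bus is *damped* if $\xi_n>0$, and $m$ denotes the number of damped buses. Setting every $\xi_n$ to zero gives the *undamped network*, whose quantities carry a superscript $\circ$.

Let $C$ be the bus-line incidence matrix with column $e$ scaled by $\sqrt{b_e}$. Then $L=CC^\top$ is the Laplacian and $\gamma_n=2L_{nn}$ is the local connectivity. Define
$$X(s)=\operatorname{diag}\{s\,d_e(s)\}+C^\top\operatorname{diag}\{g_n(s)\}\,C .$$
The closed-loop poles are the roots of the real monic polynomial
$$\chi(s)=s^{N-|\mathcal E|}\prod_n(s+\beta_n)\,\det X(s), \tag{1}$$
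which has degree $2N+2|\mathcal E|$. A common rotation of all angles gives a pole at zero. The network is *stable* if this pole is simple and all other poles have negative real part.

### B. Swing Poles and Net Growth Rate

Let $J=\operatorname{diag}\{J_n\}$ and $A=J^{-1/2}LJ^{-1/2}$.

**Assumption 1 (Timescale separation).** A number $\Lambda\le1/64$ is given such that $\lambda_{\max}(A)\le\Lambda$ and $\beta_n\le\sqrt\Lambda/4$ for all $n$.

This can be checked locally, because $\lambda_{\max}(A)\le\max_n\gamma_n/J_n$. It places no restriction on the gains $\xi_n$.

Let $k=1+\min_e\rho_e^2$ and $r=2\sqrt\Lambda\le 1/4$. We define the *swing bandwidth* $\Omega$ as the smaller positive solution of
$$\Omega^2(k-\Omega^2)=\Lambda .$$
Thus $\Omega<r$ and $\Omega=\sqrt{\Lambda/k}\,(1+O(\Lambda))$. For a matrix, we write $\Re X=(X+X^*)/2$ and $\Im X=(X-X^*)/2j$. Finally, let
$$\mathcal W=\{s:|s|\ge r,\ \Im s>0\}\cup\{jy:y>\Omega\}.$$

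**Lemma 1.** Under Assumption 1, $\Im X(s)\succ0$ for all $s\in\mathcal W$ with $\Im s\le1/2$. Exactly $2N$ poles satisfy $|\Im p|<1/2$. None of them lies in $\mathcal W$, and each lies in the disc $|p|<r$ or on the negative real axis.

All lemmas are proved in the appendix. We call these $2N$ poles the *swing poles* and the others the *line poles*. The *net growth rate* is the sum of the swing poles of the undamped network,
$$S=\sum_{i=1}^{2N}p_i^\circ\in\mathbb R .$$

**Lemma 2.** Under Assumption 1,
$$S=\sum_n\Bigg(\frac1{J_n}\sum_{e\ni n}\frac{b_e(2\rho_e-\beta_n)}{d_e(0)\,d_e(-\beta_n)}-\beta_n\Bigg)+O(\Lambda\operatorname{tr}A), \tag{2}$$
where the implied constant is absolute.

Each term of (2) is the growth caused by the lines at one bus, minus the decay provided by its droop. The leading term requires no further knowledge of the topology.

### C. Uniform $R/X$ Ratio and Time Constant

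If $\rho_e=\rho$ and $\beta_n=\beta$ throughout, write $d=d_e$ and $F(s)=s(s+\beta)d(s)$. Then
$$F(j\omega)=-\omega^2(k+2\rho\beta-\omega^2)+j\omega\big(\beta k-(2\rho+\beta)\omega^2\big). \tag{3}$$
The crossover frequency $\omega_c$ and relative stability margin $M_n$ that [1] assigns to an undamped bus are given by
$$\omega_c^2=\frac{\beta k}{2\rho+\beta},\qquad M_n=J_n\lambda_c,\qquad \lambda_c=-F(j\omega_c)=\frac{2\rho\beta k\,d(\beta)}{(2\rho+\beta)^2}.$$

**Assumption 2 (Uniform network).** All lines have the same $\rho$, all buses have the same $\beta$, and $\lambda_c\le\Lambda$.

The ratings $J_n$ remain arbitrary. The last condition only excludes networks that are stable without any damped bus.

Under Assumption 2, asymptotic statements hold for $\Lambda$ below a threshold that depends only on $\rho$. Unless stated otherwise, implied constants also depend only on $\rho$. They never depend on $N$, the graph, or the gains.

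Since $(2\rho+\beta)^2\le2d(\beta)$, we have $\lambda_c\ge\rho\beta$. Hence $\beta=O(\Lambda)$, and the definitions and Lemma 2 give
$$\beta=\frac{2\rho\lambda_c}{k^2}(1+O(\Lambda)),\qquad \omega_c^2=\frac{\lambda_c}{k}(1+O(\Lambda)),\qquad S=\frac{2\rho}{k^2}(1+O(\Lambda))\operatorname{tr}A-N\beta . \tag{4}$$

The constructions use one more fact.

**Lemma 3.** Suppose all lines share $\rho$ and all buses share $\beta>0$.

1. The pole at zero is simple.
2. At any pole $s\ne0$ with $\Re s\ge0$, the matrix $X(s)$ has a unit null vector $\mathbf x$, and
$$F(s)+\kappa s+\lambda=0,\qquad \lambda=\sum_n\frac{|(C\mathbf x)_n|^2}{J_n},\quad \kappa=\sum_n\frac{\xi_n|(C\mathbf x)_n|^2}{J_n}. \tag{5}$$
3. If stable networks or isolated buses are joined into a connected network by sufficiently weak lines, the result is stable.

## III. Limits of Damper Winding Emulation

We first bound the effect of $m$ damped buses in a heterogeneous network. We then find the best constant for uniform networks.

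### A. Heterogeneous Networks

For a swing pole $p$, let $\arg(s-p)$ be the continuous branch on $\mathcal W$ that tends to $\pi/2$ as $s\to j\infty$. We write $\operatorname{Arg}$ for the principal argument. The effect of the damped buses on the swing poles is measured by
$$v(s)=\sum_{i=1}^{2N}\arg(s-p_i^\circ)-\sum_{i=1}^{2N}\arg(s-p_i).$$

**Lemma 4.** Under Assumption 1, for all $s\in\mathcal W$ with $\Im s\le1/2$,
$$v(s)\le m\big(\vartheta(s)+8\pi\,\Im s\big),\qquad \vartheta(s):=\max_{\mathbf x\ne0}\operatorname{Arg}\mathbf x^*X^\circ(s)\mathbf x<\pi .$$

In words, each damped bus can shift the total phase of the swing poles by only a bounded amount, however large its gain. The term $8\pi\Im s$ accounts for the movement of all line poles, regardless of their number.

**Theorem 1 (Damping limit).** Let Assumption 1 hold, and suppose the network has $m$ damped buses and no pole with positive real part. Then
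$$S\le 8m\sqrt\Lambda\,\big(1+4\pi\sqrt\Lambda\big). \tag{6}$$
Moreover, for every $y\in(\Omega,1/2]$,
$$\sum_{i=1}^{2N}\operatorname{Arg}(y+jp_i^\circ)\le m\left(\frac\pi2+\arctan\frac{2y^3}{y^2(k-y^2)-\Lambda}+8\pi y\right). \tag{7}$$

*Proof.* For a swing pole $p$, define
$$I(p)=\frac2\pi\int_0^\pi\big(\arg(re^{j\theta}-p)-\theta\big)\sin\theta\,d\theta .$$
If $|p|<r$, the term in parentheses is $\operatorname{Arg}(1-pe^{-j\theta}/r)$. The power series of the logarithm then gives $I(p)+I(\bar p)=2\Re p/r$. If $p\le-r$, then $\arg(re^{j\theta}-p)=\operatorname{Arg}(1+re^{j\theta}/|p|)$, and so $I(p)=r/|p|-2\in[p/r,\,0]$.

By Lemma 1 these are the only cases. Hence $\sum_iI(p_i^\circ)\ge S/r$, and the hypothesis gives $\sum_iI(p_i)\le0$. Lemma 4 now yields
$$\frac Sr\le\frac2\pi\int_0^\pi v(re^{j\theta})\sin\theta\,d\theta\le4m+8\pi mr ,$$
which is (6).

For $y>\Omega$, no swing pole has $y+jp\in(-\infty,0]$, since such a pole would lie in $\mathcal W$. Therefore $\arg(jy-p)=\pi/2+\operatorname{Arg}(y+jp)$, and the last term is nonpositive when $\Re p\le0$. The left side of (7) is thus at most $v(jy)$. Direct evaluation gives
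$$\Re X^\circ(jy)\succeq-2y^2I,\qquad \Im X^\circ(jy)\succeq y\big(k-y^2-\Lambda/y^2\big)I .$$
These inequalities bound $\vartheta(jy)$ by the first two terms in the parentheses of (7), and Lemma 4 completes the proof. ∎

Together, (2) and (6) form a necessary condition in bus-level data. It also covers retuning the inertia and droop of the damped buses within Assumption 1, which changes only $m$ of the terms in the sum (2).

### B. The Optimal Constant

**Theorem 2 (Uniform damping limit).** Let Assumptions 1 and 2 hold. If the network has $m$ damped buses and no pole with positive real part, then
$$S\le\Big(\frac\pi2+O(\sqrt\Omega)\Big)m\Omega .$$

*Proof.* We have $\chi^\circ=d^{|\mathcal E|-N}\prod_{i=1}^N(F+\lambda_i)$, where the $\lambda_i\in[0,\Lambda]$ are the eigenvalues of $A$. At $\beta=\lambda=0$, the quartic $F+\lambda$ has the coprime factors $s^2$ and $d$. For small $\beta$ and $\lambda$ it therefore factors as
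$$F(s)+\lambda=(s^2-as+c)(s^2+a'\!s+c'),$$
with real coefficients analytic in $(\beta,\lambda)$. The first factor carries the swing poles, so $S=\sum_ia(\lambda_i)$.

Comparing coefficients gives $a'=2\rho+\beta+a$, $ca'-ac'=\beta k$, and $cc'=\lambda$. Since $c'=k+O(\Lambda)$,
$$c=\frac\lambda k(1+O(\Lambda)),\qquad a=h\,(c-\omega_c^2),\qquad h:=\frac{2\rho+\beta}{c'-c}=\frac{2\rho}k+O(\Lambda). \tag{8}$$

Let $\Omega(1+\Omega)\le y\le2\Omega$. For small $\Lambda$ we have $y^2>\max\{c,\omega_c^2\}$ and $0<hy\le1$. Both swing roots satisfy $|\Im p|\le\sqrt c<y$, so their contribution to the left side of (7) is
$$\varphi(\lambda)=\operatorname{Arg}(y^2-c+jay).$$
We claim that
$$\varphi(\lambda)\ge\frac{ay}{y^2-\omega_c^2}. \tag{9}$$
Put $R=y^2-\omega_c^2$ and $t=c-\omega_c^2<R$, so that $\varphi=\operatorname{Arg}(R-t+jhyt)$. If $t\le0$, then $\varphi\ge hyt/(R-t)\ge hyt/R$. If $t>0$, then $|R-t+jhyt|\le R$, and hence $\varphi\ge\sin\varphi\ge hyt/R$. This proves (9).

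We may assume $S\ge0$. Summing (9) shows that the left side of (7) is at least $S/y$. Choose $y=\Omega(1+\sqrt\Omega)$. Then $y^2(k-y^2)-\Lambda\ge\Omega^{5/2}$ for small $\Omega$, so the right side of (7) is $m(\pi/2+O(\sqrt\Omega))$. ∎

For droop-controlled converters, let $\omega_{\rm sw}=\omega_0\Omega$ be the swing bandwidth in rad/s. Using (4) and $\operatorname{tr}A=\sum_n\gamma_n/(2J_n)$, Theorem 2 becomes
$$\sum_n\Big((1+O(\Omega^2))\frac{\gamma_n}{2M_n}-1\Big)\le\Big(\frac\pi2+O(\sqrt\Omega)\Big)\,m\,\omega_{\rm sw}T_p .$$
Thus the quantities $\gamma_n$ and $M_n$ from the sufficient condition of [1] also govern a necessary condition. The next result shows that its constant cannot be reduced.

**Theorem 3 (Sharpness).** Fix $\rho\in(0,1]$ and $\epsilon>0$. For every sufficiently small $\Lambda$ and every $m\ge1$, there is a stable network that satisfies Assumptions 1 and 2, has $m$ damped buses, and has $S\ge(\pi/2-\epsilon)m\Omega$.

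*Proof.* We synthesize a star with a damped hub from a target polynomial. Fix $\delta\in(0,1/4)$. In this proof, constants and thresholds may also depend on $\delta$.

*Step 1: target polynomial.* Let
$$\sigma=(1+\delta)\frac\rho k\delta^2\Omega^2,\qquad q=\Big\lfloor\frac{(1-2\delta)\pi\Omega}{4\sigma}\Big\rfloor,\qquad Q(z)=\prod_{i=1}^q\big((z+\sigma)^2+\nu_i^2\big),$$
where $\nu_1,\dots,\nu_q$ are equally spaced from $(1-\delta)\delta\Omega$ to $\delta\Omega$. Their spacing is at least $\delta^2\sigma$.

By the Hermite–Biehler theorem [16, Ch. XV], the even and odd parts of a real monic Hurwitz polynomial of degree $2q$ satisfy
$$Q_{\rm ev}(z)=\prod_{i=1}^q(z^2+\omega_i^2),\qquad \frac{Q_{\rm od}(z)}{Q_{\rm ev}(z)}=\sum_{i=1}^q\frac{\eta_iz}{z^2+\omega_i^2},\qquad \omega_i,\eta_i>0 .$$
The coefficients of $z^{2q-1}$ and $z^{2q-2}$ give $\sum\eta_i=2q\sigma$ and $\sum\omega_i^2\ge\sum\nu_i^2$.

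For $y\ge(1-\delta)\Omega$ and small $\Omega$,
$$0<q\pi-\arg Q(jy)=\sum_i\arctan\frac{2\sigma y}{y^2-\nu_i^2-\sigma^2}<\frac{2q\sigma}{(1-2\delta)\Omega}\le\frac\pi2 .$$
Hence $Q_{\rm ev}(jy)\ne0$ for such $y$. It follows that $\omega_i<(1-\delta)\Omega$ and $k\omega_i^2<\Lambda$ for all $i$.

*Step 2: network.* Give leaf $i$ the inertia $J_i=\eta_i/\omega_i^2$, and connect it to the hub with susceptance $b_i=k\eta_i$. For a small $\tau>0$, give the hub the parameters $J_0=\xi_0=1/\tau$, and set $\beta=\tau$ at every bus. With $\mathbf b=(\sqrt{b_i})_i$, (1) gives
$$\frac{\chi(s)}{s(s+\beta)}=\det\big(\operatorname{diag}\{F(s)+k\omega_i^2\}+(\tau+s)\mathbf b\mathbf b^\top\big).$$
As $\tau\to0$, this monic polynomial converges to
$$P(s)=\det\big(\operatorname{diag}\{s^2d(s)+k\omega_i^2\}+s\mathbf b\mathbf b^\top\big)=k^q\Big(Q_{\rm ev}(z)+\frac szQ_{\rm od}(z)\Big),$$
where $z^2=s^2d(s)/k$.

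*Step 3: $P$ is Hurwitz.* Suppose $P(s)=0$ with $\Re s\ge0$. Then $s\neq0$, and a null vector of the matrix above gives $|s|^2|d(s)|\le\Lambda+2kq\sigma|s|$. Since $|d(s)|\ge\rho^2$, we get $|s|=O(\Omega)$.

We may therefore take the branch $z=s+\rho s^2/k+O(s^3)$. Its inverse $s=z-\rho z^2/k+O(z^3)$ has real Taylor coefficients. The equation $P(s)=0$ reads $(z+s)Q(z)=(s-z)Q(-z)$, so
$$|Q(z)|\le O(\Omega)\,|Q(-z)|. \tag{10}$$
If $\Re z\ge0$, then $Q(z)\ne0$ and $|Q(z)|\ge|Q(-z)|$, which contradicts (10).

Otherwise write $z=-x+j\nu$ with $x>0$. On the imaginary $z$-axis, $\Re s=\rho\nu^2/k+O(\nu^4)$, and throughout $ds/dz=1+O(\Omega)$. Thus $\Re s\ge0$ implies
$$x\le(1+O(\Omega))\rho\nu^2/k=O(\sigma).$$
If $|\nu|\le\delta\Omega+\sigma$, this gives $x\le(1-\delta/2)\sigma$. If not, then $|\nu\pm\nu_i|\ge\sigma$ for all $i$. In both cases $z$ is at distance at least $\delta\sigma/2$ from every zero $\zeta$ of $Q$. These zeros lie on a line and are at least $\delta^2\sigma$ apart, so
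$$\log\left|\frac{Q(-z)}{Q(z)}\right|^2=\sum_\zeta\log\Big(1+\frac{4\sigma x}{|z-\zeta|^2}\Big)\le\sum_\zeta\frac{4\sigma x}{|z-\zeta|^2}=O(1).$$
For small $\Omega$, this again contradicts (10).

*Step 4: growth rate.* With $\Lambda$ fixed, take $\tau$ small. The star is then stable by Step 3. It satisfies both assumptions, with $\lambda_{\max}(A)<\Lambda$, because $C^\top J^{-1}C=\operatorname{diag}\{k\omega_i^2\}+\tau\mathbf b\mathbf b^\top$. Also $\operatorname{tr}A\ge kq(1-\delta)^2\delta^2\Omega^2$. Taking $N\tau\le\Omega^2$, we obtain from (4)
$$S\ge(1-O(\Omega))\frac{(1-\delta)^2(1-2\delta)}{1+\delta}\cdot\frac\pi2\,\Omega .$$
Choosing $\delta$ small proves the case $m=1$. For general $m$, join $m$ copies by weak lines and apply Lemma 3 and (4). ∎

## IV. Stabilizing a Feeder from One Bus

The extremal star has unequal ratings and a hub with very large inertia. This section attains the same order with equal ratings on a radial feeder.

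### A. Linearly Tapered Feeder

Consider buses $1,\dots,N$ with a common inertia $J_n=J_*$ and a common $\beta>0$. For $i=1,\dots,N-1$, line $i$ joins buses $i$ and $i+1$, has ratio $\rho$, and has susceptance $b_i=ib$. Set $\Lambda=4(N-1)b/J_*$, which exceeds every $\gamma_n/J_*$.

**Theorem 4 (One damped bus).** Suppose that $\Lambda\le1/64$, that $\omega_c\le\Omega\le2\rho$, and that
$$N\le\frac{k-\Omega^2}{4\rho\Omega}. \tag{11}$$
Then the tapered feeder is stable with $\xi_N=1/\Omega$ and $\xi_1=\dots=\xi_{N-1}=0$.

*Proof.* Scale all susceptances by $t\in(0,1]$, keeping $\xi=1/\Omega$ fixed. By Lemma 3, the feeder is stable for small $t$, and its pole at zero is simple for every $t$. It suffices to exclude poles $s=j\omega$ with $\omega>0$.

At such a pole, (3) and (5) give
$$\kappa=(2\rho+\beta)\omega^2-\beta k,\qquad \lambda=\omega^2(k+2\rho\beta-\omega^2)\le\Lambda .$$
Only line $N-1$ meets the damped bus, so $\kappa\le\xi\Lambda/4\le k\Omega/4$. Hence
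$$\omega^2\le\omega_c^2+\frac{k\Omega}{8\rho}\le\Omega^2+\frac k4<\frac k2 .$$
Together with $\omega^2(k-\omega^2)<\Lambda$, this forces $\omega<\Omega$. Consequently,
$$\kappa\le2\rho\omega^2,\qquad\lambda>\omega^2(k-\Omega^2). \tag{12}$$

We next show that the mode has a large amplitude at the damped bus. Put $f_i=\sqrt i\,\mathbf x_i$ for $1\le i<N$, and set $f_0=0$ and $f_N=-j\xi\omega f_{N-1}$. Let $\Delta_i=f_i-f_{i-1}$ and $z=J_*F(j\omega)/(tb)$. The equation $X(j\omega)\mathbf x=0$ becomes
$$\Delta_{i+1}-\Delta_i=zf_i/i,\qquad i=1,\dots,N-1. \tag{13}$$
Multiplying (13) by $\bar f_i$, taking imaginary parts, and summing gives
$$\psi_i:=\Im(\bar f_if_{i+1})=\Im z\sum_{l=1}^i|f_l|^2/l .$$

Now multiply (13) by $i(\bar\Delta_{i+1}+\bar\Delta_i)=i(\bar f_{i+1}-\bar f_{i-1})$, take real parts, and sum over $i$. Because $\bar f_{N-1}f_N$ is purely imaginary,
$$(N-1)|\Delta_N|^2-\sum_{i=1}^{N-1}|\Delta_i|^2=\Im z\,\Big(2\sum_{i=1}^{N-2}\psi_i+\psi_{N-1}\Big)\ge0 .$$
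We have $|\Delta_N|^2=(1+\xi^2\omega^2)|f_{N-1}|^2\le2|f_{N-1}|^2$ and $\kappa=\xi\,tb\,|f_{N-1}|^2/J_*$. Therefore
$$\lambda=\frac{tb}{J_*}\Big(\sum_{i=1}^{N-1}|\Delta_i|^2+|f_{N-1}|^2\Big)\le2N\Omega\kappa .$$
With (12), this gives $k-\Omega^2<4\rho N\Omega$, contradicting (11). ∎

### B. The Least Fraction of Damped Buses

Call a network *strongly coupled* if it satisfies Assumptions 1 and 2 with $\lambda_c\le\Lambda/16$ and $\operatorname{tr}A\ge N\Lambda/4$. The last condition says that the average of $\gamma_n/J_n$ is at least $\Lambda/2$.

**Corollary 1 (Optimal order).** Fix $\rho\in(0,1]$, and let $\Lambda$ be sufficiently small. Every stable strongly coupled network satisfies
$$\frac mN\ge\Big(\frac3{4\pi}-O(\sqrt\Omega)\Big)\frac{\rho\Omega}k .$$
Conversely, for each $\beta>0$ with $\lambda_c\le\Lambda/16$, there are arbitrarily large stable strongly coupled networks with equal ratings and
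$$\frac mN\le\big(4+O(\Omega)\big)\frac{\rho\Omega}k .$$
In these networks, a fraction of at least $15/16-O(\Omega)$ of the buses has $\gamma_n\ge M_n$.

*Proof.* By (4), $S\ge(3/8-O(\Lambda))N\rho\Omega^2/k$. Theorem 2 gives the lower bound.

For the converse, take the tapered feeder with $N_0=\lfloor(k-\Omega^2)/(4\rho\Omega)\rfloor$ buses and $b=J_*\Lambda/(4(N_0-1))$. By (4), Theorem 4 applies for small $\Lambda$. This feeder has $\operatorname{tr}A=N_0\Lambda/4$ and $\lambda_{\max}(A)<\Lambda$. By Lemma 3, any number of copies joined by sufficiently weak lines form a stable, strongly coupled network.

Finally, $\gamma_n/J_*\ge\Lambda(2n-1)/(2N_0-2)$ for $n<N_0$, and $\gamma_{N_0}/J_*\ge\Lambda/2$. Thus $\gamma_n<M_n$ is possible only for $n<(N_0+7)/16$. ∎

On these networks, meeting the margin requirement of [1, Sec. IV-C] through derivative terms means damping most of the buses. A fraction that vanishes with $\Omega$ is enough for stability. The next result shows that this rate is lost without the taper.

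**Corollary 2 (Untapered feeder).** For each $\rho\in(0,1]$ there is $c_\rho>0$ with the following property. Consider a path of $N\ge2$ buses with equal inertias $J_*$ and equal susceptances $b$ that satisfies Assumption 2. Let $\Lambda=4b/J_*$ be sufficiently small, and let $\lambda_c\le\Lambda/16$. If the path is stable, then $m\ge c_\rho\sqrt\Omega\,N$.

*Proof.* The eigenvalues of $A$ are $\lambda_i=\Lambda\cos^2(\pi i/2N)$ for $i=1,\dots,N$, and Assumption 1 holds because $\beta=O(\Lambda)$. Apply (7) with $y=\Omega(1+\Omega)$. Its right side is at most $4m$.

For $i\le N\sqrt\Omega$, (8) gives $0<y^2-c=O(\Omega^3)$ and $ay\ge\rho\Omega^3/k$. Hence $\varphi(\lambda_i)\ge\varphi_0$ for some $\varphi_0>0$ that depends only on $\rho$. For all other $i$, (8) and (9) give $\varphi(\lambda_i)\ge-O(\Omega)$. Therefore
$$4m\ge\varphi_0\lfloor N\sqrt\Omega\rfloor-O(N\Omega),$$
which proves the claim if $N\sqrt\Omega\ge1$.

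If $N\sqrt\Omega<1$, it suffices to show that $m\ge1$. This holds because $\lambda_1\ge\Lambda/2$ gives $a(\lambda_1)>0$, so the undamped path is unstable. ∎

## V. Case Study: Converter Feeder

We evaluate Theorem 4 with the parameters of the case study in [1]: a 60 Hz system with $m_p=0.05$, $T_p=3$ s, and the largest ratio reported there, $\rho=0.2294$. An undamped converter then has $\omega_c\approx0.045$, or 2.7 Hz, and margin $M_n\approx48.1$.

Take $\Omega=0.1$, or 6 Hz, so that $\Lambda\approx0.0104$. The right side of (11) is about 11.4, which admits $N=11$ converters with $b\approx5.90$ p.u. Without derivative droop this feeder is unstable, because $J_*\lambda_{\max}(A)\ge2b_{10}\approx118>M_n$.

Theorem 4 shows that a derivative time of $1/(\omega_0\Omega)\approx26.5$ ms at bus 11 alone makes it stable. Buses 3 through 10 keep conventional droop, although their connectivities range from about 59 to 224 and exceed their margins by factors of up to about 4.7.

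## VI. Conclusion

Damper winding emulation can be shared among buses, but each damped bus has a finite capacity. Under timescale separation, it cancels a net growth rate of at most a constant times the swing bandwidth. For uniform networks the asymptotically optimal constant is $\pi/2$. Among strongly coupled uniform networks, the least fraction of damped buses is of order $\Omega$, and tapered feeders attain this order.

Several questions remain. We have not determined the best constants in (6) or Corollary 1, nor shown that the exponent in Corollary 2 is attained. Since $S$ is a net rate, the bounds on it say little about a small unstable plant inside a large, well-damped system. Higher-order controls and turbine dynamics are outside our bus model. As in [1], voltage dynamics are neglected and the lines are linearized at zero angle difference.

## Appendix: Proof of Lemmas

*Proof of Lemma 1.* For $s=x+jy$ with $y>0$,
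$$\frac{\Im X(s)}y=\operatorname{diag}\{3x^2+4\rho_ex+1+\rho_e^2-y^2\}+C^\top\operatorname{diag}\Big\{\frac{\xi_n\beta_n-1}{J_n|s+\beta_n|^2}\Big\}C .$$
We have $C^\top J^{-1}C\preceq\Lambda I$ and $3x^2+4\rho_ex+1+\rho_e^2\ge1-\rho_e^2/3\ge2/3$.

If $|s|\ge r$ and $y\le1/2$, then $|s+\beta_n|\ge7\sqrt\Lambda/4$, and the matrix is at least $(2/3-1/4-16/49)I\succ0$. If $x=0$ and $\Omega<y\le1/2$, it is at least $(k-y^2-\Lambda/y^2)I\succ0$. A matrix with $\Im X\succ0$ is invertible, so these points and their conjugates are not poles.

Scaling all susceptances by $t\in[0,1]$ preserves these inequalities, so no pole crosses the lines $\Im s=\pm1/2$. At $t=0$ the poles are $0$ ($N$ times), $-\beta_n$, and $-\rho_e\pm j$. This gives the count $2N$. Finally, $X(s)\succ0$ for real $s>0$, so there are no positive real poles. ∎

*Proof of Lemma 2.* Write $\chi^\circ=\prod_ns(s+\beta_n)\prod_ed_e\cdot\det(I+Y)$, where
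$$Y(s)=\operatorname{diag}\{1/d_e(s)\}\,C^\top\operatorname{diag}\Big\{\frac1{J_ns(s+\beta_n)}\Big\}C .$$
On the circle $|s|=1/2$, we have $|d_e|\ge1/4$ and $|s(s+\beta_n)|\ge15/64$. Thus $\|Y\|\le18\Lambda<1/3$, and the trace norm of $Y$ is at most $18\operatorname{tr}A$.

It follows that $\log\det(I+Y)=\operatorname{tr}Y+O(\Lambda\operatorname{tr}A)$ is single-valued on the circle. The circle therefore encloses exactly $2N$ poles, which must be the swing poles. The argument principle and integration by parts give
$$S=-\sum_n\beta_n-\frac1{2\pi j}\oint\log\det(I+Y)\,ds .$$
Now $\operatorname{tr}Y=\sum_n\sum_{e\ni n}b_e/(J_ns(s+\beta_n)d_e)$. The residues of $1/(s(s+\beta_n)d_e)$ inside the circle sum to $(\beta_n-2\rho_e)/(d_e(0)d_e(-\beta_n))$. This proves (2). ∎

*Proof of Lemma 3.* Near zero, $\chi$ is a nonvanishing analytic multiple of $\det(\operatorname{diag}\{s/g_n\}+L/d)$. The derivative of this determinant at zero is $\beta\sum_nJ_n$ times the common principal cofactor of $L/k$. That cofactor is positive for a connected graph, which proves part 1.

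Part 2 follows from (1) by expanding $(s+\beta)\mathbf x^*X(s)\mathbf x=0$.

For part 3, divide (5) by $s$ and take real parts to obtain $\Re\big((s+\beta)d(s)\big)\le0$. Since $\beta k>0$, there is a disc around zero, depending only on $\rho$ and $\beta$, that contains no nonzero pole with $\Re s\ge0$. As the new susceptances tend to zero, the poles tend to those of the components and to $-\rho\pm j$. Each pole thus eventually lies in that disc or in the open left half-plane, and part 1 completes the proof. ∎

*Proof of Lemma 4.* For a matrix $Z$ with $\Im Z\succ0$, let $\operatorname{ang}Z$ be the sum of the arguments of its eigenvalues, each taken in $(0,\pi)$.

A leading block $Z_{11}$ and its Schur complement $Z/Z_{11}$ also have positive definite imaginary parts. Indeed, every value of their quadratic forms is a value of the quadratic form of $Z$. Moreover,
$$\operatorname{ang}Z=\operatorname{ang}Z_{11}+\operatorname{ang}(Z/Z_{11}).$$
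To see this, note that the difference of the two sides is a continuous multiple of $2\pi$ on a convex set, and it vanishes at $Z=jI$.

The matrices $X(s)$ and $X^\circ(s)$ agree on the subspace where $(C\mathbf x)_n=0$ for all damped $n$. This subspace has codimension at most $m$. In an adapted orthonormal basis, the two matrices have the same leading block, and their Schur complements have size at most $m$. Hence $u=\operatorname{ang}X^\circ-\operatorname{ang}X$ satisfies
$$-m\pi\le u(s)\le m\vartheta(s)\le m\pi\qquad\text{on }\mathcal W\cap\{\Im s\le1/2\}. \tag{14}$$

It remains to separate the swing poles from the line poles. Consider the ratio of the monic factors of $\chi^\circ$ and $\chi$ that carry the line poles. On the strip $|\Im s|\le1/2$ it has no zeros or poles, and on the real axis it is positive. Let $w$ be its continuous argument, with $w=0$ on the real axis. Then $w$ is harmonic on the strip and tends to zero at infinity.

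By (1), $v+w-u$ is a continuous multiple of $2\pi$ on the connected set in (14). All three terms tend to zero as $\Re s\to+\infty$, because $X/s^3$ and $X^\circ/s^3$ tend to $I$. Therefore $v+w=u$.

Let $V=\sup_{\Im s\ge r}|v|$ and $W=\sup_{\Im s=1/2}|w|$. Both are finite, and (14) gives $W\le m\pi+V$. The maximum principle on $0\le\Im s\le1/2$ gives $|w(s)|\le2W\,\Im s$.

The function $v$ is harmonic on $\Im s\ge r$ and vanishes at infinity, so $V$ equals the supremum of $|v|$ on $\Im s=r$. Hence $V\le m\pi+2rW\le m\pi+W/2$. Combining the two inequalities gives $W\le4m\pi$, and so
$$v(s)=u(s)-w(s)\le m\vartheta(s)+8\pi m\,\Im s .\qquad∎$$
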